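# How Fast Can SGD with Replacement Reach the Max-margin Classifier under ReLU Models?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how fast stochastic gradient descent (SGD) with replacement can train a ReLU classifier under the exponential loss on linearly separable data. Xu et al. (2018) obtained an expected excess risk close to $t^{-1/2}$ and convergence to the max-margin direction, assuming that the iterates eventually stay in the separable region. We determine what holds without this assumption on symmetric datasets, for which the risk is convex. The answer depends on one geometric constant $\rho$ of the data. Stepsizes $ct^{-\alpha}$ with small $c$ succeed if $\rho/(1+\rho)\le\alpha<1$. For every smaller $\alpha\ge0$, every $c>0$ and every initialization, the expected risk tends to infinity. We then prove a matching lower bound for all deterministic stepsize sequences: if $\rho>0$, the best expected excess risk after $T$ steps is $T^{-1/(1+\rho)+o(1)}$. Over datasets of margin $\gamma<1/\sqrt2$, the worst-case exponent is exactly $\gamma/\sqrt{1-\gamma^2}$. We also find the stepsize thresholds of the linear and leaky ReLU models.

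## 1 Introduction

On linearly separable data, gradient descent (GD) with a small constant stepsize reduces the exponential loss at rate $1/t$, and its direction approaches the max-margin classifier (Soudry et al., 2018). The exponential loss has unbounded curvature, but GD decreases the risk monotonically and never enters the region of large curvature. SGD with replacement has no such protection, because it may neglect a sample for arbitrarily long.

Xu et al. (2018) analyzed this algorithm under the ReLU model, with stepsizes $(t+1)^{-\alpha}$ and $1/2<\alpha<1$. They gave three guarantees: a logarithmic bound on the accumulated variance, an expected excess risk of $O(\ln^2t/t^{1-\alpha})$, and convergence of the expected averaged iterate to the max-margin direction. All three assume that the iterates eventually stay in the linearly separable region (or, for local versions, in the region of a local minimum). Two questions remain.

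- Is this assumption needed only because of the nonconvex ReLU landscape? If the risk is convex, which exponents $\alpha$ actually work?
- Can better stepsizes improve the risk bound to $1/t$, or make the direction converge at a polynomial rate, as they do for GD?

### 1.1 Main Contributions

We associate with every dataset a *forgetting ratio* $\rho$. On symmetric data, we show that $\alpha^*=\rho/(1+\rho)$ is the exact critical exponent. At and above $\alpha^*$, all three guarantees hold with no assumption on the iterates, provided the stepsizes carry a small constant factor. Below $\alpha^*$, the expected risk and the second moment of the stochastic gradient diverge, however small that factor is. The threshold can be arbitrarily close to $1$.

Our main lower bound covers all deterministic stepsize sequences, including those tuned to the dataset and the horizon. None improves on the exponent $1/(1+\rho)$. The worst case at margin $\gamma$ is $\gamma/\sqrt{1-\gamma^2}$, and it is approached in the plane. In particular, for each $\gamma<1/\sqrt5$ there is a dataset on which every stepsize sequence is polynomially slower than $t^{-1/2}$.

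We also give a $1/\ln t$ lower bound for the direction under monotone stepsizes, and we extend the threshold to the linear and leaky ReLU models.

### 1.2 Related Work

**Implicit bias of SGD:** Nacson et al. (2019) proved almost sure max-margin convergence with a constant stepsize for globally smooth, exponentially tailed losses. Wang et al. (2022) added momentum. Their deterministic theorems include the exponential loss, but their stochastic theorems require global smoothness. We show that this difference is necessary, and find the exact stepsize decay that replaces smoothness. Growing stepsizes accelerate GD (Ji and Telgarsky, 2021), and growing adaptive stepsizes accelerate SGD on the logistic loss (Kale et al., 2026). Our bounds concern stepsizes that do not adapt to the draws.

**Instability under fast-growing losses:** Wu et al. (2023) showed that GD with a large stepsize can diverge on the exponential loss through growing oscillations. Asi and Duchi (2019) gave related examples for stochastic methods. The argument that rare, explosively growing paths dominate an expectation is due, for Euler schemes, to Hutzenthaler et al. (2011). We use both ideas. Our contribution is to determine exactly when arbitrarily small stepsizes can start such growth.

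**Continual learning:** Evron et al. (2022, 2023) described forgetting through successive projections. Our chains are a variant of their projection sequences. The distance argument in Proposition 1 and its use of slowly rotating constraints follow their work.

## 2 ReLU Classification Model

The samples are $z_i=(x_i,y_i)$, $i\le n$, with $\|x_i\|\le1$ and $y_i=\pm1$. We write $a_i=y_ix_i$ and assume that the margin
$$\gamma=\max_{\|w\|=1}\min_i w^\top a_i$$
is positive. Let $\hat w$ be the maximizer. As is standard, $\gamma\hat w$ is the point of $\mathrm{conv}\{a_i\}$ closest to the origin. The risk is
$$\mathcal L(w)=\frac1n\sum_{i=1}^n\ell(w,z_i),\qquad \ell(w,z_i)=\exp\big(-y_i\sigma(w^\top x_i)\big),$$
where $\sigma(v)=\max\{v,0\}$ in the ReLU model and $\sigma(v)=v$ in the linear model. The excess risk is $F=\mathcal L-\inf\mathcal L$.

SGD starts at a fixed $w_0$, draws independent uniform indices $\xi_t$, and sets
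$$w_{t+1}=w_t-\eta_t\nabla\ell(w_t,z_{\xi_t}).$$
The stepsizes $\eta_t\ge0$ are deterministic. Put $S_t=\sum_{k<t}\eta_k$ and $\bar w_t=\frac1t\sum_{k<t}w_k$. If the drawn sample is inactive, the step is *idle* and we set $h_t=0$. Otherwise the step *uses* some $a_i$ with *coefficient* $h_t$:
$$w_{t+1}=w_t+h_ta_i,\qquad h_t=\eta_te^{-w_t^\top a_i}.\tag{1}$$

When $w^\top x_i=0$, we regard the sample as active if $y_i=+1$ and inactive otherwise. For a given stepsize sequence, such ties occur only for a null set of initial points. This is because the maps (1) have nonsingular Jacobians off a hyperplane, so preimages of null sets are null.

A dataset is *symmetric*, as in Lyu et al. (2021), if $n=2m$ and $(x_{m+i},y_{m+i})=(-x_i,-y_i)$. The ReLU losses of such a pair add up to $1+e^{-w^\top a_i}$, and exactly one member of the pair is active. Hence
$$F(w)=\frac1n\sum_{i=1}^me^{-w^\top a_i}.\tag{2}$$
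Independently of the past, a step uses each $a_i$, $i\le m$, with probability $1/n$, and is idle with probability $1/2$. Here $\hat w$ coincides with the max-margin direction of the positive samples, which is the target in Xu et al. (2018).

The linear model on any separable dataset has the same description, with $m=n$ and no idle steps. We call these two cases the **convex setting**. In it there are no spurious local minima.

## 3 Limits of SGD in Learning ReLU Model

### 3.1 Forgetting Ratio of a Dataset

A *chain* is a finite sequence $p_0=0,p_1,\dots,p_J$, with $J\ge0$, such that
$$p_j=p_{j-1}+\lambda_ja_{i_j},\qquad\lambda_j>0,\qquad p_j^\top a_{i_j}\le1.$$
Thus a chain may move along any sample until the margin of that sample reaches $1$. Define
$$\rho=\sup_{\text{chains}}\ \max_i\,(-p_J^\top a_i),\qquad \alpha^*=\frac{\rho}{1+\rho}.$$
We call $a_i,a_j$ an *obtuse pair* if $a_i^\top a_j<0$.

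**Proposition 1 (Size of the forgetting ratio).**

1. *Every chain has $\sum_j\lambda_j\le2/\gamma^2$. In particular, $\rho<\infty$.*
2. *We have $\rho\ge-a_i^\top a_j/\|a_i\|^2$ for all $i,j$, and $\rho=0$ exactly when there is no obtuse pair.*
3. *Let $0<\gamma<1/\sqrt2$ and $R=\sqrt{1-\gamma^2}/\gamma$. Every dataset of margin $\gamma$ has $1+\rho\le R$. For every $N\ge2$, there are $N+1$ pairwise non-orthogonal vectors in the unit disc with margin $\gamma$ and $1+\rho\ge(1-\frac{\pi^2}{8N})R$.*

Informally, steps of total size $S$ can raise the margin of a sample to about $\ln S$. After division by $\ln S$, the possible trajectories therefore resemble chains. A neglected sample can have margin about $-\rho\ln S_t$, and drawing it produces a coefficient of about $\eta_tS_t^{\rho}$. For $\eta_t\asymp t^{-\alpha}$, this quantity is bounded exactly when $\alpha\ge\alpha^*$.

### 3.2 Critical Stepsize Exponent

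In this subsection $\eta_t=c(t+1)^{-\alpha}$.

**Theorem 3.1 (Convergence at and above the threshold).** *Let $\alpha^*\le\alpha<1$. For every $w_0$ and all sufficiently small $c>0$, the following hold.*

1. *On any separable dataset, under either model, every sample path satisfies*
$$\sum_{k<t}\eta_k^2\|\nabla\ell(w_k,z_{\xi_k})\|^2=O(\ln t/\gamma^2).$$
2. *In the convex setting, $w_t/\|w_t\|\to\hat w$ almost surely, and*
$$\mathbb EF(\bar w_t)=O\Big(\frac{\ln t}{t^{1-\alpha}}\Big),\qquad\Big\|\frac{\mathbb E\bar w_t}{\|\mathbb E\bar w_t\|}-\hat w\Big\|^2=O\Big(\frac1{\ln t}\Big).$$

We say that SGD *explodes* if $F(w_t)\to\infty$ and $w_t/\|w_t\|$ has no limit.

**Theorem 3.2 (Divergence below the threshold).** *In the convex setting, let $0\le\alpha<\alpha^*$. For every $c>0$ and every $w_0$, both $\mathbb EF(\bar w_t)$ and $\mathbb E\|\nabla\ell(w_t,z_{\xi_t})\|^2$ grow faster than every exponential in $t$. If no two samples are orthogonal, SGD explodes with positive probability.*

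The theorem applies even when $w_0$ lies deep in the separable region. It does not contradict the conditional theorems of Xu et al. (2018), because an exploding path violates their assumption.

Their Proposition 2 gives the sufficient condition $a_i^\top a_j>0$ for all $i,j$. In the convex setting without orthogonal pairs, this is precisely the condition $\rho=0$. It is therefore necessary and sufficient for almost sure convergence with a small constant stepsize.

The expected averaged iterate can also point in the wrong direction.

**Example 1.** For $0<\varepsilon\le1/10$, take the symmetric dataset with
$$a_1=(\varepsilon,0,\varepsilon^2),\qquad a_2=(-\tfrac12,\tfrac12,\varepsilon^2),\qquad a_3=(0,0,\varepsilon^2).$$
For all $0\le\alpha<1/(1+3\varepsilon)$, $c>0$ and $w_0$,
$$\limsup_{t\to\infty}\frac{\hat w^\top\mathbb E\bar w_t}{\|\mathbb E\bar w_t\|}\le4\varepsilon.$$

### 3.3 Lower Bounds for General Stepsizes

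Warm-up, restarts and occasional long steps cannot improve the exponent obtained at $\alpha^*$.

**Theorem 3.3 (Optimal rate of the risk).** *Consider the ReLU model on a symmetric dataset with $\rho>0$, and fix $w_0$. As $T\to\infty$,*
$$\inf_{\eta_0,\dots,\eta_{T-1}\ge0}\mathbb EF(\bar w_T)=T^{-\frac1{1+\rho}+o(1)}.$$
*The lower bound also holds for $\mathbb EF(w_T)$. Over such datasets of margin $\gamma<1/\sqrt2$, the infimum of the exponent $1/(1+\rho)$ is $\gamma/\sqrt{1-\gamma^2}$.*

Thus the margin controls the exponent of the rate, even on a fixed planar dataset.

We next turn to the direction. The *support vectors* are those $a_i$ with $\hat w^\top a_i=\gamma$.

**Theorem 3.4 (Lower bound for the direction).** *In the setting of Theorem 3.3, suppose that no two samples are orthogonal and that the mean of the support vectors is not parallel to $\hat w$. Let $(\eta_t)$ be positive and monotone, with $\sum_t\eta_t=\infty$ and at most exponential growth. Then, with positive probability,*
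$$\limsup_{t\to\infty}\ (\ln t)\,\Big\|\frac{w_t}{\|w_t\|}-\hat w\Big\|>0.$$

The planar datasets of Proposition 1 satisfy these conditions. For GD, increasing stepsizes give a polynomial rate (Ji and Telgarsky, 2021).

## 4 Further Extensions and Discussions

### 4.1 Leaky ReLU Models

Let $\sigma(v)=\max\{\beta v,v\}$ with $0<\beta\le1$, and let the dataset be symmetric. Whatever the sign of $w^\top a_i$, one member of the $i$th pair has loss $e^{-w^\top a_i}$ and the other has loss $e^{-\beta w^\top a_i}$. So SGD has the same law as under the linear model with the vectors $\{a_i,\beta a_i:i\le m\}$.

These vectors have the same max-margin direction. Their chains may move along $a_i$ until $p^\top a_i=1/\beta$, so their forgetting ratio is $\rho/\beta$. Theorems 3.1 and 3.2 therefore hold with the critical exponent
$$\alpha^*_\beta=\frac{\rho}{\rho+\beta}.$$
If $\rho>0$, this tends to $1$ as $\beta\downarrow0$, although the threshold at $\beta=0$ is $\rho/(1+\rho)$. A small leak thus requires faster decay than either the ReLU or the linear model.

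### 4.2 Role of the Sampling Scheme

On a fixed dataset, the probability of explosion may be very small. The first part below shows that it can be close to one when a sample is rare. The second part, an epochwise argument in the spirit of Nacson et al. (2019), shows that the slow rate is caused by sampling with replacement.

**Proposition 2.** *Consider the convex setting.*

1. *Fix $w_0$ and $\eta_t=c(t+1)^{-\alpha}$ with $c>0$ and $0\le\alpha<1$. Fix separable vectors $a,a'$ with $-a^\top a'/\|a\|^2>\alpha/(1-\alpha)$. If $a_1=\dots=a_{m-1}=a$ and $a_m=a'$, the probability of explosion tends to $1$ as $m\to\infty$.*
2. *Suppose instead that each sample is drawn once per epoch, in any order. If $nF(w_0)\le1/2$ and the stepsize is a constant $0<\eta\le\gamma^2/5$, then $F(w_t)=O(1/t)$.*

## 5 Conclusion

Under the exponential loss, sampling with replacement limits SGD even when the ReLU risk is convex. The forgetting ratio determines both the necessary decay of the stepsize and the best exponent of the expected risk. On non-symmetric ReLU datasets, the same threshold suffices for the variance bound, but inactive samples may lower it. We leave the exact threshold of those datasets open.

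# Supplementary Materials

Throughout, let
$$b=\|w_0\|,\qquad H_t=\sum_{k<t}h_k,\qquad w_t=\theta_t\hat w+v_t\quad\text{with } v_t\perp\hat w.$$
Since $\gamma\le\hat w^\top a_i\le1$, the sequence $\theta_t$ is nondecreasing, and
$$\theta_t+b\ge\gamma H_t,\qquad \min_iw_t^\top a_i\ge\gamma(\theta_t+b)-b-\|v_t\|.\tag{3}$$
Since $\gamma\hat w\in\mathrm{conv}\{a_i\}$, in the convex setting we have
$$F(w)\ge n^{-1}e^{-\gamma\hat w^\top w}\quad\text{for all }w.\tag{4}$$
In that setting put $g=-\nabla\ln F$, which takes values in $\mathrm{conv}\{a_i\}$, and put $d_t=\eta_tF(w_t)$. Writing $\mathbb E_t$ for the expectation given the first $t$ draws,
$$\mathbb E_th_t=d_t,\qquad \mathbb E_t[w_{t+1}-w_t]=d_tg(w_t).\tag{5}$$
A *path* specifies, for each step, whether it is idle or which vector it uses. Every possible path of length $T$ has probability at least $n^{-T}$.

## A Proof of Proposition 1

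Let $u=\hat w/\gamma$, so that $u^\top a_i\ge1$. Traverse a chain continuously, moving with velocity $a_{i_j}$ for time $\lambda_j$. Denote the position by $p(\zeta)$, for $0\le\zeta\le\Lambda=\sum_j\lambda_j$. On the $j$th segment, $p(\zeta)^\top a_{i_j}\le\min\{\zeta,1\}$. Hence
$$\frac{d}{d\zeta}\|p(\zeta)-u\|^2\le2\big(\min\{\zeta,1\}-1\big)\le0.\tag{6}$$
It follows that $\gamma\Lambda\le\hat w^\top p_J\le2\|u\|=2/\gamma$, which is item 1.

For item 2, use the one-step chain ending at $a_i/\|a_i\|^2$. If there is no obtuse pair, then $p_J^\top a_i\ge0$ for every chain and every $i$.

For the upper bound in item 3, suppose first that $\Lambda\ge1$. Integrating (6) gives $\|p_J-u\|^2\le\gamma^{-2}-1=R^2$, so $-p_J^\top a_i\le R-1$. Now suppose that $\Lambda<1$. Decomposing along $\hat w$ gives $a_i^\top a_j\ge2\gamma^2-1$. Hence $-p_J^\top a_i\le1-2\gamma^2\le R-1$, where the last inequality is equivalent to $2\gamma\sqrt{1-\gamma^2}\le1$.

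For the construction, put
$$\varphi_0=\arcsin\gamma,\quad\Delta=\frac{\pi/2-2\varphi_0}{N},\quad\varphi_j=\varphi_0+j\Delta,\quad e_j=(-\cos\varphi_j,\sin\varphi_j),$$
and take
$$a_j=\gamma(1,\cot\varphi_j)\quad(0\le j<N),\qquad a_N=-e_N=(\gamma,-\sqrt{1-\gamma^2}).$$
These vectors lie in the unit disc, have first coordinate $\gamma$, and satisfy $a_0+a_N=(2\gamma,0)$. So the margin is $\gamma$ and $u=(1/\gamma,0)$. The first $N$ vectors have positive inner products with each other. None is orthogonal to $a_N$, because $a_j\perp e_j$ and $e_j$ is not parallel to $e_N$. All are support vectors, and their mean has a positive second coordinate.

Let $q_j=u+R(\cos\Delta)^je_j$. Then $q_0=a_0$ is a unit vector. For $1\le j<N$, the point $q_j$ is the orthogonal projection of $q_{j-1}$ onto the line $u+\mathbb Re_j=\{p:p^\top a_j=1\}$. Since
$$e_{j-1}^\top a_j=-\gamma\sin\Delta/\sin\varphi_j<0,$$
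this projection adds a positive multiple of $a_j$. Thus $0,q_0,\dots,q_{N-1}$ is a chain, and
$$1+\rho\ge1-q_{N-1}^\top a_N=R(\cos\Delta)^N\ge R\Big(1-\frac{\pi^2}{8N}\Big).\qquad\blacksquare$$

## B Proof of Theorem 3.1

The first lemma compares a trajectory with a chain.

**Lemma B.1.** *On any separable dataset, suppose that $h_k\le1$ for all $k<t$, and let $s=\ln(1+S_t)+b+2$. Then*
$$H_t\le1+2s/\gamma^2,\qquad \max_i(-w_t^\top a_i)\le\rho s+b+1.$$

*Proof.* Call a step $k<t$ *high* if it uses a vector $a_i$ with $w_k^\top a_i>\ln(1+S_t)$. The high steps have total coefficient at most $S_t/(1+S_t)\le1$. Let $q_k$ be the sum of the increments of all other steps before time $k$. Then $\|w_k-q_k\|\le b+1$.

If step $k$ uses $a_i$ and is not high, then
$$q_{k+1}^\top a_i\le\ln(1+S_t)+(b+1)+1=s.$$
Hence $q_t/s$ is the endpoint of a chain. The two bounds follow from Proposition 1 and the definition of $\rho$. ∎

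The second lemma tracks the component orthogonal to $\hat w$, as Ji and Telgarsky (2021) do for GD. Define the stopping time
$$\tau=\inf\{t:\eta_t\max_ie^{-w_t^\top a_i}>1\}.$$

**Lemma B.2.** *In the convex setting, with arbitrary stepsizes and $K=2(b+\ln n)+1$,*
$$\mathbb E\|v_{t\wedge\tau}\|^2\le b^2+K\,\mathbb EH_{t\wedge\tau}.$$
*Moreover, the event*
$$\mathcal E_A=\{\|v_t\|\le A(1+H_t)^{3/4}\text{ for all finite }t\le\tau\}$$
*has probability at least $1-C/A^2$, where $C$ depends only on $b$ and $n$.*

*Proof.* Since $\theta_t\ge-b$, we have $F(\theta_t\hat w)\le e^{b-\gamma\theta_t}$. Convexity of $\ln F$ and (4) give
$$g(w_t)^\top v_t\le\ln F(\theta_t\hat w)-\ln F(w_t)\le b+\ln n.$$
For $t<\tau$ we have $h_t^2\le h_t$, so (5) yields $\mathbb E_t\|v_{t+1}\|^2\le\|v_t\|^2+Kd_t$. Thus $\|v_t\|^2-KH_t$, stopped at $\tau$, is a supermartingale. This proves the first claim.

For $j\ge0$, let $\tau_j$ be the minimum of $\tau$ and the first time at which $1+H_t\ge2^{j+1}$. Stopped at $\tau_j$, the process $\|v_t\|^2+K(2^{j+1}-H_t)$ is a nonnegative supermartingale. Its maximal inequality gives
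$$\mathbb P\Big(\sup_{t\le\tau_j}\|v_t\|>A2^{3j/4}\Big)\le\frac{b^2+K2^{j+1}}{A^22^{3j/2}}.$$
Every $t\le\tau$ satisfies $2^j\le1+H_t<2^{j+1}$ for some $j$, and then $t\le\tau_j$. Summing over $j$ proves the second claim. ∎

**Step 1: bounded coefficients.** Since $\rho(1-\alpha)\le\alpha$,
$$\eta_t(1+S_t)^\rho\le c\big(1+c/(1-\alpha)\big)^\rho.$$
Choose $c$ so small that the right side is at most $e^{-\rho(b+2)-b-1}$. Induction with Lemma B.1 gives $\tau=\infty$ and $H_t=O(\ln t/\gamma^2)$ on every path. Item 1 follows because $\eta_k^2\|\nabla\ell\|^2\le h_k^2\le h_k$.

**Step 2: expectations.** By convexity and (5),
$$\mathbb EF(\bar w_t)\le\frac1t\sum_{k<t}\frac{\mathbb Eh_k}{\eta_k}\le\frac{\mathbb EH_t}{t\eta_t}=O\Big(\frac{\ln t}{t^{1-\alpha}}\Big).$$
Together with (4), this gives, for large $t$,
$$\mathbb Ee^{-\gamma\theta_t}\le\mathbb Ee^{-\gamma\hat w^\top\bar w_t}\le t^{-(1-\alpha)/2}.\tag{7}$$
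By Jensen's inequality, $\hat w^\top\mathbb E\bar w_t=\Omega(\ln t)$. By Lemma B.2, the orthogonal component of $\mathbb E\bar w_t$ is $O(\sqrt{\ln t})$. This proves the bound on its direction.

**Step 3: almost sure convergence.** Apply Markov's inequality to (7), and the Borel–Cantelli lemma along powers of two. Since $\theta_t$ is nondecreasing, $\theta_t=\Omega(\ln t)$ almost surely. Lemma B.2 gives $\|v_t\|=O((\ln t)^{3/4})$ almost surely. Hence $w_t/\|w_t\|\to\hat w$. ∎

## C Proof of Theorem 3.2 and Example 1

We work in the convex setting with $\rho>0$. Let $\mu\le1$ be the smallest nonzero value of $|a_i^\top a_j|$, with $i=j$ allowed. A point $w$ is *$h$-charged* if
$$\|w-ha_i\|\le\mu h/4$$
for some $a_i$ that belongs to an obtuse pair. Fix $h_*\ge8/\mu$ such that $e^{\mu h/4}\ge h^2$ for all $h\ge h_*$.

### C.1 Technical Lemmas

**Lemma C.1 (Amplification).** *Let $h\ge h_*$, $\|w_k-ha_i\|\le\mu h/2$ and $a_i^\top a_j<0$. Suppose that step $k$ uses $a_j$ and that $\eta_k\ge e^{-\mu h/4}$.*

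1. *The coefficient $h'$ of this step satisfies $h'\ge e^{\mu h/4}\ge h^2$, and $w_{k+1}$ is $h'$-charged.*
2. *Suppose also that $k\le T-2$, that $w_{k+1}=\dots=w_{T-1}$, and that $h'\ge T^4$. If $T$ exceeds a constant depending only on the data and $w_0$, then $F(w_{k+1})$ and $F(\bar w_T)$ are at least $e^{T^2}$.*

*Proof.* We have $w_k^\top a_j\le-\mu h/2$, which gives the bound on $h'$. Also $\|w_k\|\le2h\le\mu h'/4$. This proves item 1.

By (3), every iterate up to time $k$ has norm at most
$$b+H_k\le b+(2h+b)/\gamma\le C\sqrt{h'}.$$
So the inner products of both $w_{k+1}$ and $\bar w_T$ with $a_i$ are at most $C\sqrt{h'}-\mu h'/T\le-\mu T^3/2$ for large $T$. Item 2 follows from (2). ∎

**Lemma C.2 (Reaching a charged point).**

1. *Fix $0\le r<\rho$. Suppose that either (i) $\eta_t=c(t+1)^{-\alpha}$ with $\alpha/(1-\alpha)=r$, or (ii) all stepsizes lie in $[e^{-rs},2e^{-rs}]$. For all large $s$, some path without idle steps has total stepsize at most $Ce^s$ and ends at an $h$-charged point with $h\ge e^{\delta s}$. The constants $C,\delta>0$ do not depend on $s$. In case (ii), they and the required size of $s$ are uniform over the stepsizes.*
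2. *Given $\eta,h_1>0$, there is $M$ such that, whenever all stepsizes are at least $\eta$, some path of at most $M$ steps ends at an $h$-charged point with $h\ge h_1$.*

*Proof.* For item 1, choose a chain and an index $i_{J+1}$ with $-p_J^\top a_{i_{J+1}}>r$. Define
$$L_j=\max_{1\le l\le j}p_l^\top a_{i_l}\in(0,1]\ \text{ in case (i)},\qquad L_j=1\ \text{ in case (ii)}.$$
After truncating the chain, we may assume that
$$-p_j^\top a_{i_{j+1}}\le rL_j\quad(1\le j<J),\qquad -p_J^\top a_{i_{J+1}}>rL_J.\tag{8}$$

In phase $j=1,\dots,J$, use $a_{i_j}$ until the coefficients of the phase add up to at least $s\lambda_j$. We show by induction that phase $j$ ends at a time $t$ with
$$w_t=sp_j+O(1),\qquad S_t\asymp\exp\Big(s\max_{1\le l\le j}p_l^\top a_{i_l}\Big),\qquad\eta_t\asymp e^{-rsL_j}.\tag{9}$$

The first coefficient of phase $j$ is $O(1)$. For $j=1$ this holds because the stepsizes are bounded. For $j>1$ it follows from (8) and the induction hypothesis. Later coefficients of the phase are at most twice the first, since $w^\top a_{i_j}$ increases and the stepsizes grow by a factor of at most two in total.

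Each step of the phase increases $e^{w^\top a_{i_j}}$ by
$$\eta_t\,\frac{e^{h_t\|a_{i_j}\|^2}-1}{h_t}\asymp\eta_t.$$
Since $\sum_t\eta_t=\infty$, the phase ends. It overshoots by $O(1)$, which gives the first part of (9). During the phase, $w^\top a_{i_j}$ rises by at least $s\lambda_j\gamma^2$, to the value $sp_j^\top a_{i_j}+O(1)$. Hence the total stepsize of the phase is $\asymp\exp(sp_j^\top a_{i_j})$, which gives the second part. The third part is immediate in case (ii), and follows from $\eta_t\asymp S_t^{-r}$ in case (i).

After phase $J$, use $a_{i_{J+1}}$ once. By (8) and (9), this step has coefficient at least $e^{\delta s}$ and starts from a point of norm $O(s)$. The vector belongs to an obtuse pair because $p_J^\top a_{i_{J+1}}<0$. So the new point is charged when $s$ is large.

For item 2, take an obtuse pair $a_i,a_j$ and a constant $\Lambda$. Use $a_i$ until its coefficients add up to some $\lambda\ge\Lambda$. This takes at most $1+\Lambda e^{b+\Lambda}/\eta$ steps. Then use $a_j$. Its coefficient is at least $\eta e^{\mu\lambda-b}$, which exceeds both $h_1$ and $4(b+\lambda)/\mu$ if $\Lambda$ is large enough. ∎

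**Lemma C.3 (Explosion).** *Suppose that no two samples are orthogonal and that $|\ln\eta_k|\le B(k+1)$ for all $k$. There is $t_0=t_0(\mu,B)$ with the following property. If $t\ge t_0$ and SGD reaches, by time $t$, an $h$-charged point with $h\ge t^2$, then it explodes with conditional probability at least $1-\sum_{j\ge0}e^{-2^jt/n}$.*

*Proof.* Let the point be charged along $a_i$. Except with probability at most $e^{-t/n}$, one of the next $t$ steps uses an obtuse partner of $a_i$. The stepsizes in this period lie in $[e^{-2Bt},e^{2Bt}]$.

Every vector $a_l$ that is not an obtuse partner satisfies $a_l^\top a_i\ge\mu$. While $\|w-ha_i\|\le\mu h/2$, its coefficient is at most $e^{2Bt-\mu h/2}\le1/t$. Thus $w$ moves by at most $1\le\mu h/4$ before the first partner is used, and Lemma C.1 applies. By time $2t$, SGD reaches an $h'$-charged point with $h'\ge h^2\ge(2t)^2$.

Repeat with $2t,4t,\dots$ and take a union bound. Suppose that all rounds succeed. During the round with charge $h$ we have $F\ge e^{\mu h/2}/n$, so $F(w_t)\to\infty$. A round ends at $h'a_j+O(\sqrt{h'})$, and the vectors $a_j$ of consecutive rounds form an obtuse pair. Hence the direction has no limit. ∎

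### C.2 Main Proof

Apply Lemma C.2, case (i), with $r=\alpha/(1-\alpha)<\rho$ and one large $s$. At some time $t_1$ the path reaches an $h$-charged point with $h\ge e^{\delta s}\ge h_*$. Since $\eta_{t_1}\asymp S_{t_1}^{-r}=\Omega(e^{-rs})$, we also have $\eta_{t_1}\ge e^{-\mu h/4}$.

From then on, alternate between the two vectors of the obtuse pair. Each step at least squares the coefficient, while the stepsize falls by a factor of at most two. So Lemma C.1 keeps applying, and along this path
$$h_t\ge2^{2^{t-t_1}}\qquad(t\ge t_1).\tag{10}$$
Item 2 of Lemma C.1 with $k=T-2$ gives $\mathbb EF(\bar w_T)\ge n^{-T}e^{T^2}$ for large $T$. Likewise,
$$\mathbb E\|\nabla\ell(w_t,z_{\xi_t})\|^2\ge n^{-t-1}\big(\gamma\,2^{2^{t-t_1}}/c\big)^2.$$
Finally, follow the path up to a time $t$ so large that Lemma C.3 applies and gives a positive probability. ∎

### C.3 Proof of Example 1

Here $\hat w=(0,0,1)$, and Proposition 1 gives $\rho\ge1/(3\varepsilon)$. Hence $\alpha<\alpha^*$.

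Write $\mathbb E\bar w_t=w_0+\sum_i\Lambda_ia_i$, where $\Lambda_i\ge0$ collects the steps that use $a_i$. Since $w_k^\top a_3=\varepsilon^2\theta_k\ge-b$, we have $\Lambda_3\le e^bS_t=O(t)$. On the other hand, $\sum_i\Lambda_i\ge\mathbb Eh_{t-2}/t$, which grows superexponentially by (10).

Let $N_t$ be the norm of $(\varepsilon\Lambda_1-\Lambda_2/2,\ \Lambda_2/2)$. Then $\varepsilon\Lambda_1\le2N_t$ and $\Lambda_2\le2N_t$, so $N_t/t\to\infty$. The third coordinate of $\mathbb E\bar w_t$ is at most $4\varepsilon N_t+O(t)$, and its norm is at least $N_t-b$. The claim follows. ∎

## D Proof of Theorem 3.3

We first bound the progress that small steps can make.

**Lemma D.1.** *In the convex setting there are $\eta_*,C>0$, depending only on the data and $w_0$, with the following property. If all $\eta_t\le\eta_*$, then with probability at least $1/2$ we have $\tau=\infty$ and*
$$\gamma\theta_t\le\ln(1+S_t)+C\big(1+\ln(1+S_t)\big)^{3/4}\quad\text{for all }t.$$

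*Proof.* Fix $A$ such that Lemma B.2 guarantees $\mathbb P(\mathcal E_A)\ge1/2$, and define
$$\ln\eta_*=\inf_{H\ge0}\big(\gamma^2H-b-A(1+H)^{3/4}\big)>-\infty.$$
On $\mathcal E_A$, (3) gives $\min_iw_t^\top a_i\ge\ln\eta_*$ for all finite $t\le\tau$. Hence $\tau=\infty$.

Fix $t$, and let $L=\ln(1+S_t)+b$. Let $k\le t$ be the last time at which $\min_iw_k^\top a_i\le L$. Such a time exists because $k=0$ qualifies. If $k<t$, step $k$ has coefficient at most $1$, and the later steps before $t$ have total coefficient at most $S_te^{-L}\le1$. In either case $\min_iw_t^\top a_i\le L+2$. By (3),
$$\gamma\theta_t\le L+2+b+A(1+H_t)^{3/4}.$$
The bound on $H_t$ in Lemma B.1 completes the proof. ∎

The upper bound of the theorem is Theorem 3.1 at $\alpha=\alpha^*$, and the worst-case exponent comes from Proposition 1. It remains to prove the lower bound.

Fix $0<r<\rho$. Decrease $\eta_*$ so that, whenever $e^{-rs}\le\eta_*$, case (ii) of Lemma C.2 applies and gives $h\ge\max\{h_*,4rs/\mu\}$. All constants below are independent of $T$ and of the stepsizes. Put $\epsilon_k=2^{-k}\eta_*$, and divide the times with positive stepsize into the classes
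$$\mathcal T_0=\{t<T:\eta_t>\eta_*\},\qquad\mathcal T_k=\{t<T:\epsilon_k<\eta_t\le2\epsilon_k\}\quad(k\ge1).$$

**Step 1: a large class makes the expected risk large.** Suppose that, for some $k\ge0$ and a sufficiently large constant $C_1$,
$$|\mathcal T_k|\ge C_1\big(\epsilon_k^{-1-1/r}+\ln\ln T\big).\tag{11}$$
Consider paths that are idle outside $\mathcal T_k$. If $k\ge1$, apply case (ii) of Lemma C.2 with $e^{-rs}=\epsilon_k$. If $k=0$, apply item 2 of that lemma. Either way, $O(\epsilon_k^{-1-1/r})$ times of the class suffice to reach an $h$-charged point with $h\ge h_*$ and $e^{-\mu h/4}\le\epsilon_k$.

A further $O(\ln\ln T)$ applications of Lemma C.1 produce a coefficient of at least $T^4$. By (11), this can be done before the last time of $\mathcal T_k$. Let the path be idle afterwards. Item 2 of Lemma C.1 shows that $\mathbb EF(w_T)$ and $\mathbb EF(\bar w_T)$ are at least $n^{-T}e^{T^2}\ge1$ for large $T$.

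**Step 2: otherwise the total stepsize is small.** Suppose that (11) fails for every $k$. Then $|\mathcal T_0|=O(\ln\ln T)$, and
$$\sum_{t<T,\ t\notin\mathcal T_0}\eta_t\le2\sum_{k\ge1}\min\big\{T\epsilon_k,\ C_1\epsilon_k^{-1/r}\big\}+O(\ln\ln T)=O\big(T^{1/(1+r)}\big).$$
For the last estimate, split the sum at $\epsilon_k=T^{-r/(1+r)}$ into two geometric series.

**Step 3: conclusion.** With probability $2^{-|\mathcal T_0|}=T^{-o(1)}$, every step in $\mathcal T_0$ is idle. Conditionally on this event, the process is SGD with those stepsizes replaced by zero. By Lemma D.1, with conditional probability at least $1/2$,
$$\gamma\hat w^\top\bar w_T\le\gamma\theta_T\le\Big(\frac1{1+r}+o(1)\Big)\ln T.$$
By (4), both expected excess risks are at least $T^{-1/(1+r)-o(1)}$, uniformly over the stepsizes. Letting $r\uparrow\rho$ completes the proof. ∎

## E Proof of Theorem 3.4

By monotonicity, either $\inf_t\eta_t>0$ or $\eta_t\to0$.

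In the first case, item 2 of Lemma C.2 and repeated use of Lemma C.1 give a path whose charge exceeds $t^2$ at all large times $t$. By Lemma C.3, SGD explodes with positive probability, and the claim follows.

In the second case, condition on the finitely many steps with $\eta_t>\eta_*$ being idle. This event has positive probability, and conditioning on it amounts to setting those stepsizes to zero. By Lemmas D.1 and B.1, with probability at least $1/2$ we have $\tau=\infty$ and $\|w_t\|=O(\ln t)$. The directional error is at least $\|v_t\|/\|w_t\|$. It therefore suffices to show that $v_t\not\to0$ almost surely on $\{\tau=\infty\}$.

Let $D_t=\sum_{k<t}d_k$. By (5),
$$w_t=w_0+\sum_{k<t}d_kg(w_k)+M_t,$$
where $M_t$ is a martingale. Up to time $\tau$, each of its coordinates has predictable quadratic variation at most $D_t$. A square-integrable martingale converges almost surely where this variation is finite, and is of smaller order than the variation where it is infinite (Williams, 1991, §§12.13–12.14).

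We work on $\{\tau=\infty\}$. If $D_\infty<\infty$, then $w_t$ converges, so $F(w_t)$ is bounded away from zero. This contradicts $\sum_t\eta_t=\infty$. Hence $D_t\to\infty$, $M_t=o(D_t)$ and $\theta_t\to\infty$.

If $v_t\to0$, then $g(w_t)$ tends to the mean $\bar a$ of the support vectors, and so $w_t/D_t\to\bar a$. Since $\bar a$ is not parallel to $\hat w$, this contradicts $v_t\to0$. ∎

## F Proof of Proposition 2

**Item 1.** Let $\nu$ be the first time at which $a'$ is used. It is geometric with success probability $1/n$. With probability tending to one, all of the following hold:

- $n/\ln n\le\nu\le n\ln n$;
- at least $\nu/3$ earlier steps use $a$;
- the first non-idle step after $\nu$ uses $a$ and occurs before time $n^2$.

Write $w_\nu=w_0+\lambda a$. Each use of $a$ increases $e^{w^\top a}$ by at least $\eta_t\|a\|^2$. Hence $\lambda\|a\|^2\ge(1-\alpha-o(1))\ln n$. Since $\eta_\nu=n^{-\alpha+o(1)}$, the assumption on $a,a'$ gives
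$$h_\nu\ge\eta_\nu e^{-b-\lambda a^\top a'}\ge e^{\delta\lambda}$$
for a fixed $\delta>0$. Thus $w_{\nu+1}$ is $h_\nu$-charged, and $h_\nu$ is at least a positive power of $n$. By Lemma C.1, the next use of $a$ raises the charge above $n^4$. Lemma C.3 with $t=n^2$ gives explosion with probability $1-o(1)$.

**Item 2.** Let $w$ be the iterate at the start of an epoch, and suppose that $G=nF(w)\le1/2$. While the iterate is within $2\eta G\le1/5$ of $w$, each $e^{-w^\top a_i}$ changes by a factor between $e^{-2\eta G}$ and $e^{2\eta G}$. In particular, all samples stay correctly classified, so only the positive member of a symmetric pair is active. The coefficients then add up to at most $e^{1/5}\eta G<2\eta G$.

By induction, these bounds hold throughout the epoch, and each $a_i$, $i\le m$, is used exactly once. The displacement over the epoch is therefore $\eta G(g(w)+e)$ with $\|e\|\le3\eta G$, and its norm is at most $2\eta G$.

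The Hessian of $\ln F$ is a covariance matrix of vectors in the unit ball, so $\ln F$ is $1$-smooth. Also $\gamma\le\|g\|\le1$. The value $G'$ at the end of the epoch thus satisfies
$$\ln G'\le\ln G-\eta G(\gamma^2-5\eta G)\le\ln G-\eta\gamma^2G/2.$$
It follows that $1/G'\ge1/G+\eta\gamma^2/2$, which gives $F(w_t)=O(1/t)$. ∎
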